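\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.25cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\D{\mathbb{D}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\ee{\mathbf{e}}
\def\ff{\mathbf{f}}
\def\bg{\mathbf{g}}
\def\kk{\mathbf{k}}
\def\eps{\varepsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Dynamic Tweedie Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The static Taylor's law asks that the marginal variance of a stationary sequence be a power of its mean. The dynamic law of de la Pe\~na, Doukhan and Salhi asks the same of the sum of its covariances. For natural exponential families of independent non-negative variables the two laws coincide, and by Tweedie's classification the possible exponents are the numbers $\beta\ge1$. We ask what the classification becomes under dependence, and we answer for natural exponential families of countable Markov chains whose excursions have exponential moments. Two positive functions on an open interval of means are the marginal and the long-run variance of such a family if and only if both are real analytic. In particular, every pair of real numbers is a pair of exact static and dynamic Taylor exponents on the whole half-line, with exponential mixing at every mean. The values of the process and finitely many local moments can also be prescribed. In contrast, a single $\psi$-mixing chain in the family forces the dynamic exponent to be at least $1$. The proof writes an arbitrary analytic convex arc with positive curvature and slope as a level curve of a Laplace transform, by means of a conformal change of parameter and a subcritical branching recursion.
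\end{abstract}

\section{Introduction}

Taylor's law \cite{Taylor} is the relation $\var X=c\,m^\beta$ between the variance and the mean $m$ of a family of comparable populations. For time series, de la Pe\~na, Doukhan and Salhi \cite{DDS} call this the static law. They introduce a dynamic law $\sigma^2=c\,m^\beta$, in which
\begin{equation}\label{sigma}
\sigma^2=\sum_{j\in\Z}\cov(X_0,X_j)
\end{equation}
is the variance seen on long Bernstein blocks. They study the associated statistics, and leave the comparison of the two laws to later empirical work.

Either law concerns a family of distributions, so a theory of the exponents needs a meaning for the word ``comparable''. The classical meaning is that the populations form a natural exponential family: they differ by an exponential tilt, and the law of a sample given its total is the same for all of them. For independent observations this is very restrictive. A non-negative family with variance $c\,m^\beta$ on $(0,\infty)$ exists only for $\beta\ge1$, and for $0<\beta<1$ there is none even if negative values are allowed \cite{Tweedie,BE,Jor}. The families that do exist are the Tweedie models. They underlie the explanation of Taylor's law by Kendal and J{\o}rgensen \cite{KJ}, which is one of the motivations of \cite{DDS}.

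Exponential tilting also makes sense for Markov chains \cite{Miller,HW}. The second derivative of the cumulant function is then \eqref{sigma}, and no longer the marginal variance. A dependent family thus has two variance functions, a static one $v(m)=\var X_0$ and a dynamic one $V(m)=\sigma^2$. Which pairs $(v,V)$ occur? In particular, does the gap $0<\beta<1$ persist for the dynamic law, and does either exponent constrain the other?

We give a complete answer for functions of countable Markov chains whose excursions have exponential moments. These processes mix exponentially fast and have moments of all orders, so they lie well inside the weakly dependent setting of \cite{DDS}. Theorem \ref{main} states that
\[
(v,V)\ \text{occurs}\quad\Longleftrightarrow\quad v\ \text{and}\ V\ \text{are positive and real analytic}.
\]
No relation between $v$ and $V$ is required, and no condition at the ends of the interval of means. Hence for all $c_S,c_D>0$ and all real $\beta_S,\beta_D$, a single exponential family satisfies
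\[
\var X_0=c_S\,m^{\beta_S}\qquad\text{and}\qquad \sigma^2=c_D\,m^{\beta_D}\qquad\text{for every }m>0 .
\]
Tweedie's restriction returns under a stronger kind of mixing: by Theorem \ref{rigid}, $\beta_D\ge1$ as soon as one chain of the family is $\psi$-mixing.

The closest results that we know belong to thermodynamic formalism, where the cumulant function is called the pressure. Kucherenko and Quas \cite{KQ} realise every admissible convex function on a half-line as the pressure of a continuous potential on a full shift; see \cite{HLT} for a recent extension. Their equilibrium states move among disjoint subshifts with Sturmian factors, and the construction gives no central limit theory. They ask whether analytic functions can be realised by H\"older potentials, which do mix exponentially. On a finite alphabet the answer is negative, as shown by Ma and Pollicott \cite{MP}, who also fit germs up to order two with locally constant potentials. We work with a countable state space and allow a reference potential. In that setting we obtain the whole analytic function exactly, with exponential mixing at every parameter, and we control the marginal variance as well. For a single countable chain, the autocovariances have recently been prescribed by Brown, Rosenthal and Zhou \cite[Theorem 4.1]{BRZ}. Our difficulty is different: one chain determines all its tilts, so one set of non-negative weights has to satisfy a continuum of equations.

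These equations have the form
\begin{equation}\label{level}
\sum_u w(u)\,e^{\theta y(u)-n(u)K(\theta)}=1\qquad\text{for all }\theta ,
\end{equation}
where $K$ is given and $w\ge0$ must have exponential tails. Two earlier theorems are relatives of \eqref{level}, although we use neither. For the Bernoulli cumulant function, Nacu and Peres \cite{NP} expand analytic functions in positive series of this type, in order to simulate new coins from old. We borrow their use of products with a geometric number of factors. In their case the binomial theorem provides exact expansions of the constant $1$, which is precisely what we lack. Lempert \cite{L82,L90} embeds compact real analytic strictly pseudoconvex boundaries in the sphere of $\ell^2$. For a Reinhardt domain, an average over the torus turns this into an identity like \eqref{level}. Our arcs are open and may behave arbitrarily at their ends, and we have further moment equations to solve.

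Section \ref{s2} defines the families and shows that their variance functions are analytic. Section \ref{s3} solves \eqref{level} and proves a general realisation theorem. Section \ref{s4} draws the consequences for the two Taylor's laws and treats the $\psi$-mixing case. The approximation estimates are proved in the Appendix.

\section{Exponential families of stationary sequences}\label{s2}

Let $\mathcal E$ be a countable set, $Q$ an irreducible aperiodic non-negative matrix on $\mathcal E$, and $H:\mathcal E\to[0,\infty)$ a function. Transition matrices $P_\theta$, indexed by an open interval $\Theta$, form a \emph{natural exponential family} if
\begin{equation}\label{nef}
P_\theta(i,j)=Q(i,j)\,e^{\theta H(i)-K(\theta)}\,\frac{r_\theta(j)}{r_\theta(i)}
\end{equation}
for some real numbers $K(\theta)$ and positive functions $r_\theta$. For finite $\mathcal E$ this is the definition in \cite{HW}. When the rows of $Q$ are equal, it gives the usual natural exponential families of independent variables. We denote the chain by $(Z_t)$, and the observed sequence is $X_t=H(Z_t)$. Note that the law of a path, given its length, its end states and its total $\sum X_t$, does not depend on $\theta$.

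Write $\P^o_\theta$ and $\E^o_\theta$ for the chain started at a state $o$. Let $\tau$ be the first return time to $o$, and let $Y=X_0+\dots+X_{\tau-1}$. We call the family \emph{regular} if there is a state $o$ such that $Y/\tau$ is not the same on all excursions from $o$, and
\begin{equation}\label{reg}
\text{for every }\theta\in\Theta\text{ there is }\eps>0\text{ with }\quad \E^o_\theta\, e^{\eps(\tau+Y)}<\infty .
\end{equation}
Each chain then has a stationary law $\pi_\theta$, and $\E_\theta$ refers to the stationary version. We put $m(\theta)=\E_\theta X_0$ and define $\sigma^2(\theta)$ by \eqref{sigma}.

\begin{prop}\label{necessary}
In a regular family, each stationary sequence $(X_t)$ is exponentially $\beta$-mixing, hence exponentially strong mixing, and $X_0$ has an exponential moment. The functions $K$ and $\theta\mapsto\var_\theta X_0$ are real analytic, and
\[
K'(\theta)=m(\theta),\qquad K''(\theta)=\sigma^2(\theta)>0,\qquad \var_\theta X_0>0 .
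\]
\end{prop}

\begin{proof}
An irreducible aperiodic chain whose return time has an exponential moment is geometrically ergodic \cite[Theorem 15.0.1]{MT}. Its stationary version is therefore exponentially $\beta$-mixing \cite[Theorem 3.7]{Bradley}. The exponential moment of $X_0$ follows from \eqref{reg} and the cycle formula
\begin{equation}\label{kac}
\E_\theta f(Z_0,Z_1,\dots)=\frac1{\E^o_\theta\tau}\ \E^o_\theta\sum_{t=0}^{\tau-1}f(Z_t,Z_{t+1},\dots).
\end{equation}

The factors $r_\theta$ cancel along an excursion. Its probability is thus $w\,e^{\theta Y-\tau K(\theta)}$, where $w$ is the product of the entries of $Q$ along it. Let $F(\theta,\lambda)=\sum w\,e^{\theta Y-\lambda\tau}$, the sum being over all excursions. Then $F(\theta,K(\theta))=1$, and by \eqref{reg} the function $F$ is holomorphic near each point $(\theta,K(\theta))$. It is strictly decreasing in $\lambda$ where it is finite, with $\partial_\lambda F<0$ at these points. The implicit function theorem shows that $K$ is analytic. Two differentiations give
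\[
K'=\frac{\E^o_\theta Y}{\E^o_\theta\tau}=m,\qquad K''=\frac{\E^o_\theta(Y-m\tau)^2}{\E^o_\theta\tau}>0 .
\]
The last ratio is the variance in the regenerative central limit theorem \cite[Section 17.2]{MT}. By the central limit theorem for mixing sequences \cite{Ibr} it equals \eqref{sigma}. In particular $X_0$ is not constant. Finally $\sum_{t<\tau}X_t^2\le Y^2$, so \eqref{kac} expresses $\E_\theta X_0^2$ as a ratio of two series that converge uniformly in a complex neighbourhood of each $\theta$.
\end{proof}

Thus $\theta\mapsto m(\theta)$ is an analytic diffeomorphism onto an open interval $M\subset(0,\infty)$. The \emph{static} and \emph{dynamic variance functions} are defined on $M$ by
\[
v(m(\theta))=\var_\theta X_0,\qquad V(m(\theta))=\sigma^2(\theta).
\]
Both are positive and real analytic, and
\begin{equation}\label{ode}
d\theta=dm/V(m).
\end{equation}

\section{Realisation theory}\label{s3}

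Fix a countable set of values $A\subset[0,\infty)$, integers $p\ge1$ and $d\ge0$, and a function $\Phi:A^p\to\R^d$. To each periodic sequence $(x_i)$ in $A$, attach the average over one period of
\[
\big(x_i,\ \Phi(x_i,\dots,x_{i+p-1})\big)\in\R^{1+d}.
\]
Let $\mathcal R$ be the interior of the convex hull of these averages. Throughout this section we are given an open interval $M$ and real analytic functions
\begin{equation}\label{data}
V:M\to(0,\infty),\qquad G:M\to\R^d,\qquad\text{with }(m,G(m))\in\mathcal R\text{ for all }m\in M .
\end{equation}
We look for a regular family with dynamic variance function $V$, in which $\Phi$ has expectation $G(m)$. Define a parameter $\theta$ by \eqref{ode}, and let $\Theta$ be its range. Let $K$ be a primitive of $m(\theta)$, and put $\widetilde G=G\circ K'$. Both functions are analytic on $\Theta$, and $K''=V\circ K'>0$.

Fix a letter $a_*\in A$. A \emph{word} is a string $u=(u_1,\dots,u_n)$ in $A$ with $n>p$ and $u_1=\dots=u_p=a_*$. With the convention $u_i=a_*$ for $i>n$, set
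\[
n(u)=n,\quad y(u)=\sum_{i=1}^nu_i,\quad q(u)=\sum_{i=1}^n\Phi(u_i,\dots,u_{i+p-1}),\quad q^*(u)=\sum_{i=1}^n|\Phi(u_i,\dots,u_{i+p-1})| .
\]
These four quantities are additive under concatenation. The words will be the excursions of our chain.

To treat all the equations at once, we use the commutative algebra $\D=\C\times\C^d$ with
\[
(a,b)(a',b')=(aa',\,ab'+a'b),\qquad \one=(1,0),\qquad \|(a,b)\|=|a|+|b| .
\]
This norm is submultiplicative. Let $\mathcal S=\{\xi\in\C:|\im\xi|\le4\}$. A \emph{chart} is a pair of functions $\varphi,\kappa$ such that $\varphi$ is an increasing bijection from $\R$ to $\Theta$, $\kappa$ is positive on $\R$, and $\varphi$, $\kappa$, $K\circ\varphi$, $\widetilde G\circ\varphi$ extend holomorphically to a neighbourhood of $\mathcal S$. Given a chart, define
\begin{equation}\label{eu}
\ee_u(\xi)=e^{y(u)\varphi(\xi)-n(u)K(\varphi(\xi))}\,\Big(1,\ \kappa(\xi)\big[q(u)-n(u)\widetilde G(\varphi(\xi))\big]\Big)\in\D .
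\end{equation}
Then $\ee_{uu'}=\ee_u\ee_{u'}$. For a non-negative measure $b$ on the set of words, $x\in\R$ and $\eps\ge0$, put
\[
\widehat b=\sum_ub(u)\,\ee_u,\qquad \|b\|_{x,\eps}=\sum_ub(u)\,\|\ee_u(x)\|\,e^{\eps(n(u)+y(u))}\big(1+\eps q^*(u)\big).
\]
Let $*$ be the convolution induced by concatenation. We have $\|b*b'\|_{x,\eps}\le\|b\|_{x,\eps}\|b'\|_{x,\eps}$, and $\widehat{b*b'}(x)=\widehat b(x)\,\widehat{b'}(x)$ when these norms are finite.

Our aim is a measure $w$ with $\widehat w=\one$. We shall in fact represent every function of the class
\[
\mathcal G=\Big\{\bg:\C\to\D\ \text{ entire, real on }\R,\ \text{ with }\ \|\bg(\xi)-\one\|\le\tfrac12e^{|\im\xi|}\ \text{ for all }\xi\Big\}.
\]
The first step is an approximate representation. In a suitable chart the functions $\ee_u$ are nearly Gaussian, so that the Gauss--Weierstrass approximation can be imitated. This gives the following lemma, proved in Appendix \ref{appendix}.

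\begin{lemma}\label{approx}
For every $\eps_0>0$ there are a chart and non-negative measures $b_\bg$, $\bg\in\mathcal G$, such that:
\begin{enumerate}
\item[(i)] the series $\widehat b_\bg$ converges locally uniformly on $\mathcal S$, and $\|\bg-\frac17\one-\widehat b_\bg\|\le\eps_0/7$ on $\mathcal S$;
\item[(ii)] for every $x\in\R$ there is $\eps>0$ with $\sup_{\bg\in\mathcal G}\|b_\bg\|_{x,\eps}\le3$;
\item[(iii)] each $b_\bg$ charges two words of consecutive lengths.
\end{enumerate}
\end{lemma}

The error in (i) is controlled only on a strip, so the lemma cannot be applied to it again. The next lemma removes this obstacle. After adding a constant, it writes the error as an average of products of members of $\mathcal G$.

\begin{lemma}\label{factor}
There is a constant $\eps_0>0$ with the following property. Let $\ff:\mathcal S\to\D$ be continuous, holomorphic in the interior, real on $\R$, and bounded in norm by $\eps_0$. Then there is a random finite sequence $(\bg_0,\dots,\bg_N)$ in $\mathcal G$, taking countably many values, such that
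\[
\P(N=k)=\tfrac78\,8^{-k}\quad(k\ge0),\qquad\text{and}\qquad \one+\ff=\E[\bg_0\bg_1\cdots\bg_N]\quad\text{on }\R .
\]
\end{lemma}

\begin{proof}
Choose a smooth even real function $\chi$, supported in $[-1,1]$, with $\sum_{k\in\Z}\chi(\cdot-k)=1$. Its inverse Fourier transform $\check\chi$ is entire, real on $\R$, and satisfies $|\check\chi(\xi)|\le C(1+|\xi|)^{-2}e^{|\im\xi|}$. Define the entire functions
\[
\ff_k(\xi)=\int_\R\check\chi(\xi-z)\,e^{-ikz}\,\ff(z)\,dz,\qquad k\in\Z .
\]
On $\R$, the functions $\ff_k$ and $\ff_{-k}$ are complex conjugates. Moving the contour to $\im z=-4\operatorname{sgn}k$ gives
\begin{equation}\label{fk}
\|\ff_k(\xi)\|\le C_0\,\eps_0\,e^{-4|k|}\,e^{|\im\xi|},
\end{equation}
where $C_0$ depends only on $\chi$. The function $e^{ikx}\ff_k(x)$ is the image of $\ff$ under the Fourier multiplier $\chi(\cdot-k)$. Hence $\ff(x)=\sum_ke^{ikx}\ff_k(x)$ as tempered distributions, and by \eqref{fk} the identity holds at every real $x$.

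Let $N$ have the law $\lambda_k=\frac788^{-k}$. Let $J_1,J_2,\dots$ be uniform on $\{0,1,2,3\}$, independent of each other and of $N$. For $j\ge1$ put
\[
\bg_j(\xi)=\big(1+\tfrac12\cos(\xi-J_j\pi/2)\big)\one\in\mathcal G,\qquad \zeta_j=4\,i^{J_j}.
\]
Then $\E\,\bg_j(x)=\one$, $\E[\zeta_j\bg_j(x)]=e^{ix}\one$ and $\E[\overline{\zeta_j}\,\bg_j(x)]=e^{-ix}\one$. On $\{N=0\}$ let $\bg_0=\one+\ff_0/\lambda_0$. On $\{N=k\}$, with $k\ge1$, let
\[
\bg_0=\one+\lambda_k^{-1}\big(\zeta_1\cdots\zeta_k\,\ff_k+\overline{\zeta_1\cdots\zeta_k}\,\ff_{-k}\big).
\]
This function is real on $\R$. Since $8\cdot4<e^4$, the bound \eqref{fk} gives $\|\bg_0(\xi)-\one\|\le\frac{16}7C_0\eps_0e^{|\im\xi|}$. Thus $\bg_0\in\mathcal G$ if $\eps_0=1/(5C_0)$. Conditioning on $N$, we obtain $\E[\bg_0\cdots\bg_N](x)=\one+\sum_ke^{ikx}\ff_k(x)$.
\end{proof}

The two lemmas can now be iterated without any loss.

\begin{prop}\label{exact}
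There are finite weights $w(u)\ge0$, positive on two words of consecutive lengths, such that for every $\theta\in\Theta$ the numbers $w_\theta(u)=w(u)e^{\theta y(u)-n(u)K(\theta)}$ satisfy
\begin{equation}\label{solve}
\sum_uw_\theta(u)=1,\qquad \sum_uw_\theta(u)\big[q(u)-n(u)\widetilde G(\theta)\big]=0,
\end{equation}
and, for some $\eps=\eps(\theta)>0$,
\begin{equation}\label{tails}
\sum_uw_\theta(u)\,e^{\eps(n(u)+y(u))}\big(1+q^*(u)\big)<\infty .
\end{equation}
\end{prop}

\begin{proof}
Take $\eps_0$ from Lemma \ref{factor}, and then the chart and the measures $b_\bg$ from Lemma \ref{approx}. For each $\bg\in\mathcal G$, apply Lemma \ref{factor} to $\ff=7(\bg-\frac17\one-\widehat b_\bg)$. We obtain
\begin{equation}\label{rule}
\bg=\widehat b_\bg+\tfrac17\,\E_\bg[\bg_0\cdots\bg_N]\qquad\text{on }\R ,
\end{equation}
where the law of $(\bg_0,\dots,\bg_N)$ depends on $\bg$, but that of $N$ does not. We shall use
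\[
\E\,4^{N+1}=7,\qquad \E\big[(N+1)4^N\big]=\tfrac72 .
\]
Define measures by
\[
w^{(0)}_\bg=0,\qquad w^{(j+1)}_\bg=b_\bg+\tfrac17\,\E_\bg\big[w^{(j)}_{\bg_0}*\dots*w^{(j)}_{\bg_N}\big].
\]
By induction they increase with $j$. Call their limits $w_\bg$.

Fix $x\in\R$, and take $\eps$ as in Lemma \ref{approx}(ii). If $\|w^{(j)}_\bg\|_{x,\eps}\le4$ for all $\bg$, then
\[
\|w^{(j+1)}_\bg\|_{x,\eps}\le3+\tfrac17\,\E\,4^{N+1}=4 .
\]
So this bound holds for every $j$, and also for the limit $w_\bg$.

Next let $\delta_j=\sup_{\bg\in\mathcal G}\|\bg(x)-\widehat w^{(j)}_\bg(x)\|$, so that $\delta_0\le3/2$. Both $\bg(x)$ and $\widehat w^{(j)}_\bg(x)$ have norm at most $4$. Subtract the recursion from \eqref{rule}, and replace the factors one at a time. This gives
\[
\delta_{j+1}\le\tfrac17\,\E\big[(N+1)4^N\big]\,\delta_j=\delta_j/2 .
\]
By dominated convergence, $\widehat w_\bg(x)=\bg(x)$.

Take $w=w_\one$, which does not depend on $x$ and satisfies $w\ge b_\one$. Since $\kappa(x)>0$, the two components of $\widehat w(x)=\one$ are the equations \eqref{solve} at $\theta=\varphi(x)$. The bound $\|w\|_{x,\eps}\le4$ gives \eqref{tails}.
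\end{proof}

We can now state the realisation theorem.

\begin{thm}\label{general}
Assume \eqref{data}. There is a regular natural exponential family with values in $A$, whose interval of means is $M$ and whose dynamic variance function is $V$, such that
\[
\E_\theta\,\Phi(X_1,\dots,X_p)=G(m(\theta))\qquad\text{for every }\theta\in\Theta .
\]
\end{thm}

\begin{proof}
Take $w$ from Proposition \ref{exact}. The states are the pairs $(u,i)$ with $w(u)>0$ and $1\le i\le n(u)$, except that all the pairs $(u,1)$ are merged into one state $o$. Put $H(u,i)=u_i$, so that $H(o)=a_*$. The non-zero entries of $Q$ are
\[
Q\big(o,(u,2)\big)=w(u),\qquad Q\big((u,i),(u,i+1)\big)=1\quad(2\le i<n(u)),\qquad Q\big((u,n(u)),o\big)=1 .
\]
This matrix is irreducible. It is aperiodic because two of its loops have consecutive lengths. Let $r_\theta(o)=1$, and for $i\ge2$ let
\[
r_\theta(u,i)=\exp\big(\theta(u_i+\dots+u_{n(u)})-(n(u)-i+1)K(\theta)\big).
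\]
Then \eqref{nef} gives $P_\theta(o,(u,2))=w_\theta(u)$, and all other non-zero entries of $P_\theta$ equal $1$. By \eqref{solve}, $P_\theta$ is a transition matrix. Its excursions from $o$ spell independent words with law $w_\theta$.

Condition \eqref{reg} follows from \eqref{tails}. If $y(u)/n(u)$ were constant on the support of $w$, the first equation in \eqref{solve} would make $K$ affine. So the family is regular, and Proposition \ref{necessary} gives $m=K'$ and $\sigma^2=K''=V(m)$. Each word is followed by $p$ letters $a_*$, so the sum of $\Phi$ over the windows that start in the word $u$ is $q(u)$. By \eqref{kac} and \eqref{tails}, $\Phi(X_1,\dots,X_p)$ is integrable. By the second equation in \eqref{solve}, its expectation is $\widetilde G(\theta)$.
\end{proof}

\begin{rmk}[Pressure functions]
Take $A=\{0,1,2,\dots\}$ and $d=0$. Let $K$ be any real analytic function with $K'>0$ and $K''>0$ on an open interval. The proof shows that $K(\theta)$ is the Gurevich pressure of a line of locally constant potentials $\log Q+\theta H$ on a mixing countable Markov shift, with exponential return times for every $\theta$. This is the form in which the result compares with \cite{KQ,MP}.
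\end{rmk}

\section{Applications to Taylor's laws}\label{s4}

\subsection{The possible pairs of variance functions}

\begin{thm}\label{main}
Let $M\subset(0,\infty)$ be an open interval, bounded or not. Two functions $v,V:M\to(0,\infty)$ are the static and dynamic variance functions of a regular natural exponential family if and only if both are real analytic. In that case, for any given $p\ge1$, the family can be chosen so that $\cov_\theta(X_0,X_j)=0$ for $1\le j<p$ and all $\theta$.
\end{thm}

\begin{proof}
Necessity is Proposition \ref{necessary}. For sufficiency, apply Theorem \ref{general} with
\[
A=\mathbb Q\cap[0,\infty),\qquad\Phi(x_1,\dots,x_p)=(x_1^2,x_1x_2,\dots,x_1x_p),\qquad G(m)=(m^2+v(m),m^2,\dots,m^2).
\]
We only have to check that $(m,G(m))\in\mathcal R$ for each fixed $m\in M$.

Let $\mathcal C$ be the closed convex hull of the periodic averages. A convex set and its closure have the same interior, so $\mathcal R$ is the interior of $\mathcal C$. The set $\mathcal C$ contains $(\E X_1,\E\,\Phi(X_1,\dots,X_p))$ for every bounded non-negative stationary ergodic sequence. Indeed, one may take a long typical segment, round it to rational values and repeat it periodically.

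Let $(\eta_t)$ be independent centred variables with the two values $-m/2$ and $2v(m)/m$. Their variance is $v(m)$. Consider
\[
X_t=m'+\lambda_0\eta_t+\lambda_1\eta_{t-1}+\dots+\lambda_{p-1}\eta_{t-p+1}.
\]
For $(m',\lambda_0,\dots,\lambda_{p-1})$ near $(m,1,0,\dots,0)$, this sequence is non-negative. Its moment vector has the coordinates $m'$ and $m'^2+v(m)\sum_i\lambda_i\lambda_{i+j}$, for $0\le j<p$. At $(m,1,0,\dots,0)$ this vector is $(m,G(m))$, and its Jacobian matrix is triangular with diagonal $1,2v(m),v(m),\dots,v(m)$. By the inverse function theorem, $\mathcal C$ contains a neighbourhood of $(m,G(m))$.
\end{proof}

\begin{cor}[Taylor exponents]\label{exponents}
Let $c_S,c_D>0$, $\beta_S,\beta_D\in\R$ and $p\ge1$. There is a regular natural exponential family with $M=(0,\infty)$ such that, at every mean $m>0$,
\[
\frac1k\var(X_1+\dots+X_k)=c_S\,m^{\beta_S}\quad\text{for }1\le k\le p,\qquad
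\lim_{k\to\infty}\frac1k\var(X_1+\dots+X_k)=c_D\,m^{\beta_D}.
\]
\end{cor}

\begin{rmk}[Bernstein blocks]
Thus blocks of all sizes up to a given bound may obey the same exact Taylor's law, and still say nothing about the dynamic exponent. Theorem \ref{main} also shows that either law can hold exactly while the other fails for every exponent.
\end{rmk}

\begin{rmk}[Counts and presence data]
Take $A=\{0,1,2,\dots\}$, $p=1$ and $\Phi(x)=x^2$. Then $(m,m^2+v)\in\mathcal R$ if and only if $m>0$ and $v>\{m\}(1-\{m\})$, where $\{m\}$ is the fractional part. The corresponding weak inequality holds for every integer variable. By Theorem \ref{general}, counts realise any pair of positive analytic functions $(v,V)$ that satisfies the strict inequality. For instance, they can have the Poisson variance $v(m)=m$ together with $V(m)=\sqrt m$ for all $m>0$. With $A=\{0,1\}$ and $d=0$, every positive analytic function on $(0,1)$ is the dynamic variance function of a binary family.
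\end{rmk}

\subsection{The return of Tweedie's restriction}

If a stationary chain with transition matrix $P$ and law $\pi$ is $\psi$-mixing, then for some $k\ge1$ and $C<\infty$,
\begin{equation}\label{psi}
P^k(i,j)\le C\,\pi(j)\qquad\text{for all }i,j .
\end{equation}
This covers independent sequences and irreducible aperiodic finite chains.

\begin{thm}\label{rigid}
Consider a regular family with $\inf M=0$. If \eqref{psi} holds for one matrix $P_{\theta_0}$, then
\[
\int_{0}^{m(\theta_0)}\frac{dm}{V(m)}=\infty .
\]
In particular, $V(m)\sim c\,m^\beta$ as $m\to0$, with $c>0$, implies $\beta\ge1$.
\end{thm}

\begin{proof}
Suppose that the integral is finite. By \eqref{ode}, the interval $I=\Theta\cap(-\infty,\theta_0]$ is bounded. Since $0<K'\le m(\theta_0)$ on $I$, the number $a=\sup_{\theta\in I}(K(\theta_0)-K(\theta))$ is finite. For a closed path with $n$ steps and total $y\ge0$, \eqref{nef} gives
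\begin{equation}\label{loop}
\P_\theta(\text{path})=e^{(\theta-\theta_0)y-n(K(\theta)-K(\theta_0))}\,\P_{\theta_0}(\text{path})\le e^{an}\,\P_{\theta_0}(\text{path}),\qquad\theta\in I,
\end{equation}
the probabilities being conditional on the starting state.

Choose a finite set $F$ of states with $2e^{ak}(C\pi_{\theta_0}(F^c))^{1/2}<1$. Let $B_n$ be the event that at least half of $Z_k,Z_{2k},\dots,Z_{nk}$ lie outside $F$. By \eqref{psi} and a union bound, $\P^o_{\theta_0}(B_n)\le2^n(C\pi_{\theta_0}(F^c))^{n/2}$. Hence \eqref{loop} shows that
\[
\P^o_\theta(B_n,\ Z_{nk}=o)\longrightarrow0,\qquad\theta\in I .
\]
On the other hand $\P^o_\theta(Z_{nk}=o)\to\pi_\theta(o)>0$. If $\pi_\theta(F)<1/2$, the ergodic theorem for $P_\theta^k$ would give $\P^o_\theta(B_n)\to1$, which is impossible. So $\pi_\theta(F)\ge1/2$ for all $\theta\in I$.

Fix a state $j$ with $H(j)>0$. For each $i\in F$, fix a closed path of positive probability that starts at $i$ and visits $j$. By the equality in \eqref{loop}, these finitely many paths have probability at least some $c_0>0$, uniformly on $I$. Stationarity then gives
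\[
\pi_\theta(j)\ge c_0\max_{i\in F}\pi_\theta(i)\ge\frac{c_0}{2|F|}.
\]
So $m(\theta)\ge H(j)\pi_\theta(j)$ is bounded away from $0$ on $I$. This contradicts $\inf M=0$.
\end{proof}

\begin{rmk}[Exponents below one]
If $V(m)=c\,m^\beta$ with $\beta<1$, then by \eqref{ode} the mean vanishes at a finite parameter $\theta_c$. Moreover $K(\theta)-K(\theta_c+)$ is proportional to $(\theta-\theta_c)^{(2-\beta)/(1-\beta)}$. Such an exponent is therefore the mark of a critical point. As asymptotic laws, singularities of this shape are well known in homogeneous pinning models \cite[Chapter 2]{Giacomin}. In Corollary \ref{exponents} the law is exact at all means, and the static exponent is free.
\end{rmk}

\section*{Conclusions}

For regular exponential families of Markov chains, positivity and analyticity are the only constraints on the static and dynamic variance functions. The two Taylor exponents are therefore unrelated, and neither has a forbidden range. The bound $\beta\ge1$ of the independent theory holds for the dynamic exponent under $\psi$-mixing, but not under geometric ergodicity.

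\begin{rmk}[Rates of mixing]
The exponential rates obtained here depend on the mean, and we claim no uniformity near the ends of $M$. We do not know which pairs $(v,V)$ remain possible if every chain of the family has to be uniformly ergodic, or reversible.
\end{rmk}

\appendix
\section{Approximation tools}\label{appendix}

This appendix proves Lemma \ref{approx}. We keep the notation of Section \ref{s3}.

\subsection{Words with prescribed sums}

\begin{lemma}\label{words}
There are positive real analytic functions $\omega,\Lambda$ on $\Theta$ with the following property. For every $\theta\in\Theta$, every $\gamma\in\R^d$ with $|\gamma|\le1$, and every integer $n>p$, some word $u$ of length $n$ satisfies
\begin{equation}\label{wordsums}
|y(u)-nK'(\theta)|\le\Lambda(\theta),\qquad \big|q(u)-n\big(\widetilde G(\theta)+\omega(\theta)\gamma\big)\big|\le\Lambda(\theta),\qquad q^*(u)\le n\Lambda(\theta).
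\end{equation}
\end{lemma}

\begin{proof}
By Whitney's approximation theorem \cite{Whitney}, a continuous function on an open interval is a uniform limit of real analytic functions. Hence every locally bounded function on $\Theta$ has an analytic majorant. As $\mathcal R$ is open, we can therefore choose an analytic $\omega>0$ such that $(K'(\theta),\widetilde G(\theta)+\omega(\theta)\gamma)\in\mathcal R$ whenever $|\gamma|\le1$.

When $\theta$ stays in a compact interval, these points form a compact subset of $\mathcal R$. This subset lies in the convex hull of finitely many periodic averages $z_1,\dots,z_k$. For a point $\sum\lambda_iz_i$ of that hull, concatenate segments of the corresponding periodic sequences, with lengths $n\lambda_i+O(1)$ adding up to $n$. Then overwrite the first $p$ letters by $a_*$. Only finitely many letters are used, and the number of junctions is bounded. So \eqref{wordsums} holds with a constant that is locally bounded in $\theta$. Let $\Lambda$ be a positive analytic majorant of it.
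\end{proof}

\subsection{A conformal change of parameter}

Let $\mathcal F$ be the finite set formed by the identity function of $\Theta$, the functions $K$, $K'$, $\log K''$, $\omega$, $1/\omega$, $\Lambda$, and the components of $\widetilde G$. Choose a positive continuous function $b$ on $\Theta$, so small that each $F\in\mathcal F$ extends holomorphically to
\[
U=\{\theta+it:\ \theta\in\Theta,\ |t|<b(\theta)\}
\]
with $|\im F|<1$. The domain $U$ is simply connected, symmetric and different from $\C$. So is the slit plane $\Omega=\C\setminus\{it:t\in\R,\ |t|\ge1\}$. Fix a conformal bijection $\varphi_1:\Omega\to U$ with $\varphi_1(0)\in\Theta$ and $\varphi_1'(0)>0$. By uniqueness of the Riemann map, it commutes with conjugation. Hence it maps $\R$ increasingly onto $\Theta$.

For a large number $L$, put
\[
\varphi(\xi)=\varphi_1(\xi/L),\qquad \mu=K'\circ\varphi,\qquad h=\varphi'\mu' .
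\]
For real $s$ and $x$, put
\[
\ell(s)=\sqrt{L^2+s^2},\qquad \Delta_s=\{\xi\in\C:|\xi-s|\le\ell(s)/2\},\qquad \rho(s,x)=\min\{|x-s|,\ell(s)\}.
\]
Below, $C$ and $c$ denote positive constants that do not depend on $L$, $s$ or $\xi$, and $L$ is always large enough.

The map $\varphi$ is univalent on the open disc with centre $s$ and radius $\ell(s)$. The gradient estimate for the bounded harmonic functions $\im F\circ\varphi$, followed by integration from $0$, gives
\begin{equation}\label{slow}
|(F\circ\varphi)'|\le\frac C{\ell(s)},\qquad |F\circ\varphi|\le C\log\ell(s)\qquad\text{on }\Delta_s,\quad F\in\mathcal F .
\end{equation}
Koebe's distortion theorem gives $|\varphi''/\varphi'|\le C/\ell(s)$ on $\Delta_s$. The same bound holds for $\mu''/\mu'$, since $\mu'=(K''\circ\varphi)\varphi'$ and $\log K''\in\mathcal F$. Thus
\begin{equation}\label{distortion}
\frac{f(\xi)}{f(s)}=\exp\Big(O\Big(\frac{|\xi-s|}{\ell(s)}\Big)\Big)\qquad\text{for }\xi\in\Delta_s\text{ and }f\in\{\varphi',\mu',h\}.
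\end{equation}
We also have
\begin{equation}\label{hsize}
0<\varphi'(s)\le C/\ell(s),\qquad \ell(s)^{-C}\le h(s)\le C\,\ell(s)^{-2}.
\end{equation}
The upper bounds come from \eqref{slow}. For the lower bound on $h$, integrate $|h'/h|\le C/\ell$ from $0$, and note that $h(0)$ is a constant multiple of $L^{-2}$.

Consider the Bregman divergence of $K$ in the new parameter:
\[
D(s,\xi)=K(\varphi(\xi))-K(\varphi(s))-\mu(s)\big(\varphi(\xi)-\varphi(s)\big)=\int_s^\xi\big(\mu(z)-\mu(s)\big)\varphi'(z)\,dz .
\]

\begin{lemma}\label{bregman}
For every real $s$,
\begin{align}
D(s,\xi)&=\tfrac12h(s)(\xi-s)^2\big(1+O(|\xi-s|/\ell(s))\big),&&\xi\in\Delta_s,\label{near}\\
\re D(s,\xi)&\ge h(s)\big(c\,\rho(s,x)^2-C\big),&&\xi=x+it\in\mathcal S.\label{far}
\end{align}
\end{lemma}

\begin{proof}
Relation \eqref{near} follows from \eqref{distortion} and the integral formula.

For real $x$, $D(s,x)$ is the integral of the positive function $\mu'(z')\varphi'(z)$ over the triangle where $z$ lies between $s$ and $x$, and $z'$ lies between $s$ and $z$. Keep only the part where both variables are within $\rho(s,x)/2$ of $s$, or only the part where both are within $\rho(x,s)/2$ of $x$. By \eqref{distortion},
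\begin{equation}\label{corners}
D(s,x)\ge c\,h(s)\rho(s,x)^2,\qquad D(s,x)\ge c\,h(x)\rho(x,s)^2 .
\end{equation}
We also claim that
\begin{equation}\label{edge}
D(s,x)\ge c\,\varphi'(x)\,|\mu(x)-\mu(s)|\qquad\text{if }|x-s|\ge2 .
\end{equation}
Let $x\ge s+2$, the other case being symmetric. The integral over $[x-1,x]$ is at least $c\,\varphi'(x)(\mu(x-1)-\mu(s))$. Moreover $\mu(x)-\mu(x-1)\le C(\mu(x-1)-\mu(x-2))\le C(\mu(x-1)-\mu(s))$ by \eqref{distortion}. This proves \eqref{edge}.

Now let $\xi=x+it\in\mathcal S$, with $|x-s|\ge R$ and $2\le R\le L$. We have the identity
\[
D(s,\xi)=D(s,x)+D(x,\xi)+\big(\mu(x)-\mu(s)\big)\big(\varphi(\xi)-\varphi(x)\big).
\]
By \eqref{near} and \eqref{corners}, $|D(x,\xi)|\le Ch(x)\le CR^{-2}D(s,x)$. Since $it\varphi'(x)$ is purely imaginary, Taylor's formula gives $|\re(\varphi(\xi)-\varphi(x))|\le C\varphi'(x)/L$. By \eqref{edge}, the real part of the last term is then at most $CL^{-1}D(s,x)$ in modulus. For a fixed large $R$ we conclude that $\re D(s,\xi)\ge D(s,x)/2$, and \eqref{corners} gives \eqref{far}. If $|x-s|<R$, then $|D(s,\xi)|\le Ch(s)$ by \eqref{near}, and \eqref{far} holds again.
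\end{proof}

\subsection{Approximately Gaussian words}

Fix $T\ge1$. From now on the constants may depend on $T$. Put
\[
\kappa=\frac h{T\,\omega\circ\varphi}.
\]
Then $(\varphi,\kappa)$ is a chart. For real $s$, let $n_s=\lceil T/h(s)\rceil$, which exceeds $p$ by \eqref{hsize}. For $|\gamma|\le1$ and $n\in\{n_s,n_s+1\}$, let $u(s,\gamma,n)$ be a word given by Lemma \ref{words} at $\theta=\varphi(s)$.

\begin{lemma}\label{gauss}
For the words $u=u(s,\gamma,n)$ there are constants $\nu_u>0$ such that the following hold, uniformly in $s$, $\gamma$ and $n$.
\begin{enumerate}
\item[(i)] For $\xi=x+it\in\mathcal S$, we have $\|\nu_u\ee_u(\xi)\|\le Ce^{-c\rho(s,x)^2}$.
\item[(ii)] For each $R$, as $L\to\infty$, $\ \nu_u\ee_u(\xi)-e^{-T(\xi-s)^2/2}(1,\gamma)\to0$ uniformly on $|\xi-s|\le R$.
\item[(iii)] For fixed $L$ and $x\in\R$, there are $\eps_x>0$ and $C_x<\infty$ such that
\[
\|\nu_u\ee_u(x)\|\,e^{\eps_x(n(u)+y(u))}\big(1+q^*(u)\big)\le C_x\,e^{-c\rho(s,x)^2}.
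\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y,q,q^*$ for the sums attached to $u$. By \eqref{wordsums}, \eqref{slow} and \eqref{hsize},
\[
|y/n-\mu(s)|\le C\,h(s)\log\ell(s)\le C\,\mu'(s)\,\frac{\log\ell(s)}{\ell(s)},\qquad n+q^*\le\ell(s)^C .
\]
By \eqref{distortion}, there is thus a real $s'$ with $\mu(s')=y/n$ and $|s'-s|\le C(\log L)/L$. Put $\nu_u=\exp\big(nK(\varphi(s'))-y\varphi(s')\big)$. Then \eqref{eu} becomes
\[
\nu_u\ee_u(\xi)=e^{-nD(s',\xi)}\big(1,J(\xi)\big),\qquad J(\xi)=\kappa(\xi)\big[q-n\widetilde G(\varphi(\xi))\big].
\]
As $L\to\infty$, $nh(s')\to T$ uniformly. Also $|\rho(s',x)-\rho(s,x)|\le|s'-s|\le1$. By Lemma \ref{bregman}, the factor $e^{-nD(s',\xi)}$ is bounded in modulus by $Ce^{-c\rho(s,x)^2}$ on $\mathcal S$. By the same lemma, it differs from $e^{-T(\xi-s)^2/2}$ by $o(1)$ on $|\xi-s|\le R$.

We turn to $J$. For $\xi\in\Delta_s$, \eqref{wordsums} and \eqref{slow} give
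\[
q/n-\widetilde G(\varphi(\xi))=\omega(\varphi(\xi))\,\gamma+O\big((1+|\xi-s|)/\ell(s)\big).
\]
Since $1/\omega\in\mathcal F$, it follows that
\[
J(\xi)=\frac{nh(\xi)}T\Big(\gamma+O\Big((1+|\xi-s|)\frac{\log\ell(s)}{\ell(s)}\Big)\Big),\qquad\xi\in\Delta_s .
\]
Together with \eqref{distortion}, this proves (ii). It also shows that $|J(\xi)|\le C(1+\rho(s,x))$ on $\Delta_s\cap\mathcal S$.

If $\xi\in\mathcal S\setminus\Delta_s$, then $\rho(s,x)\ge\ell(s)/3$. The estimates on $\Delta_x$ give
\[
|\kappa(\xi)|\big(1+|\widetilde G(\varphi(\xi))|\big)\le C\,\ell(x)^{-2}\log^2\ell(x)\le C,
\]
so $|J(\xi)|\le C(n+q^*)\le C\ell(s)^C$. Hence $|J(\xi)|\le C(1+\rho(s,x))^C$ on all of $\mathcal S$. This proves (i), with a smaller $c$.

For (iii), the function $z\mapsto D(\mu^{-1}(z),x)$ has second derivative $1/V(z)>0$ on $M$, and it attains its minimum $0$ at $z=\mu(x)$. By convexity there is $\eps_x>0$ such that
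\[
D(s',x)\ge2\eps_x\big(1+\mu(s')\big)\qquad\text{whenever }|s'-x|\ge1 .
\]
For $|s-x|\ge2$ we thus have $\eps_x(n+y)\le nD(s',x)/2$. Since $\ell(s)\le\ell(x)+\rho(s,x)$, the factors $1+q^*$ and $1+|J(x)|$ grow at most polynomially in $\rho(s,x)$. They are absorbed by the remaining factor $e^{-nD(s',x)/2}$. For $|s-x|<2$, the numbers $n$, $y$ and $q^*$ are bounded, and (i) applies.
\end{proof}

\subsection{Proof of Lemma \ref{approx}}

For $\bg\in\mathcal G$, put $\kk=\bg-\frac17\one$. For real $s$, write $\bg(s)=(g_1,g_2)\in\R\times\R^d$. The inequality $|g_1-1|+|g_2|\le\frac12$ implies $g_1-\frac17>|g_2|$. Therefore
\[
\kk(s)=\alpha(s)\big(1,\gamma(s)\big),\qquad\text{with }\alpha(s)>0,\quad|\gamma(s)|\le1,\quad\|\kk(s)\|\le\tfrac32 .
\]
Let $\Gamma_T(z)=\sqrt{T/2\pi}\,e^{-Tz^2/2}$. We choose $T$, then a mesh $\delta$, then $L$. All the estimates are uniform in $\bg\in\mathcal G$ and $\xi=x+it\in\mathcal S$.

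\paragraph{Choice of $T$.} A shift of contour gives
\[
\int_\R\kk(s)\,\Gamma_T(\xi-s)\,ds=\int_\R\kk(\xi-s)\,\Gamma_T(s)\,ds .
\]
By Cauchy's estimate, $\kk'$ is uniformly bounded on $\mathcal S$. So we can fix $T\ge1$ such that this integral is within $\eps_0/21$ of $\kk(\xi)$.

\paragraph{Choice of $\delta$.} The functions $s\mapsto\kk(s)\Gamma_T(\xi-s)$ and $s\mapsto\Gamma_T(x-s)$ have uniformly bounded total variation on $\R$. So we can fix $\delta>0$ such that the Riemann sum
\begin{equation}\label{riemann}
\delta\sum_{s\in\delta\Z}\kk(s)\,\Gamma_T(\xi-s)
\end{equation}
is within $\eps_0/21$ of the integral, and such that $\delta\sum_{s\in\delta\Z}\Gamma_T(x-s)\le4/3$.

\paragraph{Choice of $L$.} For each $s\in\delta\Z$ and each $n\in\{n_s,n_s+1\}$, place the mass
\[
\tfrac12\,\delta\,\sqrt{T/2\pi}\ \alpha(s)\,\nu_u
\]
on the word $u=u(s,\gamma(s),n)$. Let $b_\bg$ be the sum of these masses. Assertion (iii) of Lemma \ref{approx} is clear.

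By Lemma \ref{gauss}(i), the series $\widehat b_\bg$ converges locally uniformly on $\mathcal S$. The norms of its terms with $|s-x|>R$ add up to at most
\[
C\sum_{s\in\delta\Z,\ |s-x|>R}e^{-c(s-x)^2}+C\,e^{-cL^2}\sum_{s\in\delta\Z}e^{-cs^2}.
\]
This is uniformly small when $R$ and $L$ are large, and so is the corresponding part of \eqref{riemann}. At most $2R/\delta+1$ nodes remain, and Lemma \ref{gauss}(ii) applies to each of them. Hence, as $L\to\infty$, the difference between $\widehat b_\bg(\xi)$ and \eqref{riemann} tends to $0$ uniformly. The same argument, applied to the norms of the terms, shows that
\[
\|b_\bg\|_{x,0}=\delta\sum_{s\in\delta\Z}\|\kk(s)\|\,\Gamma_T(x-s)+o(1)\le2+o(1).
\]
Fix $L$ so large that the first difference is at most $\eps_0/21$ and that $\|b_\bg\|_{x,0}\le5/2$. This proves assertion (i).

Finally fix $x\in\R$. By Lemma \ref{gauss}(iii), there is a finite set of nodes, independent of $\bg$, such that the other nodes contribute at most $1/4$ to $\|b_\bg\|_{x,\eps}$ for every $\eps\le\min(\eps_x,1)$. On this finite set, $n$, $y$ and $q^*$ are bounded uniformly in $\bg$. So for $\eps$ small enough, these nodes contribute at most $5/2+1/4$. This proves assertion (ii). \hfill$\square$

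\end{document}
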